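# Dimension-Free Peak Bounds for Linear and Piecewise Affine Systems with Quantized Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns discrete-time state feedback in which the input is corrupted by a bounded error, such as that of a uniform quantizer. For piecewise affine plants near an equilibrium, we assume a Lyapunov inequality summed over the modes reachable in one step. We convert it into piecewise linear feedback laws with worst-case peak bounds, losing a factor that does not depend on the state dimension. For stabilizable linear plants with $m$ inputs and $p$ outputs, the optimal peak-to-peak gain from the input error is then within a factor $10\sqrt{m\ln 2p}$ of an optimal $H_2$ norm, and the order of this factor is sharp. As a consequence, every stabilizable single-input linear plant can be stabilized, from a known bounded set of initial states, by static feedback and a uniform quantizer with a prescheduled zoom and $\lfloor 4M\rfloor$ levels. Here $M$ is the product of the moduli of the unstable eigenvalues. In every dimension, this is within two bits of the limit for arbitrary coding schemes.

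## I. Introduction

A digital actuator accepts only finitely many values, and a basic question is how many are needed. For a linear plant with system matrix $A$, put
$$M(A):=\prod_{\lambda}\max\{1,|\lambda|\},$$
where $\lambda$ runs over the eigenvalues with multiplicity. Stabilization requires at least $M(A)$ symbols per step, and coders and decoders with memory attain the corresponding rate [2]–[4].

A much simpler loop consists of a static feedback law and a uniform quantizer whose scale is reduced over time [5]. Wakaiki and Yamamoto [1] carried this loop over to PieceWise Affine (PWA) systems. They use one affine gain per mode, regard the quantization error as a bounded disturbance, and compute the modes that can be reached in one step. The quantizer range they require depends on the conditioning of a Lyapunov function, and their synthesis leads to bilinear matrix inequalities. This leaves open how many levels such a loop really needs.

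To our knowledge, the question has been open even for one mode. Results governed by $M(A)$ are known for logarithmic quantizers, which have infinitely many levels [6], and for entropy-coded dithered quantizers, in terms of average rates and mean-square stability [7]. For static quantizers with finitely many levels, the conditions in [8] involve the $\ell^1$ norm of the coefficients of the characteristic polynomial. Two levels suffice for chains of integrators [10]. For controllable single-input plants with expanding $A$, a theorem of Hare and Sidorov [9] shows that two levels keep an open set of states bounded if $M(A)\le 2^{1/n}$, where $n$ is the state dimension.

The underlying problem is the rejection of persistent bounded disturbances [11]. Nonlinear controllers can do better than linear ones in this problem [12], and nearly optimal static laws are given by polyhedral recursions [13], [14]. However, these recursions give no a priori estimate of the optimal gain.

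We show that, when the disturbance enters through the input, suitable nonlinear feedback makes the worst case comparable to white noise. All results assume that the state is available to the feedback law.

1. For PWA plants near an equilibrium, a Lyapunov inequality summed over the successor modes yields contractive polytopes and a peak bound with dimension-free constants (Theorem 3.3). This gives local stabilization with a prescheduled zoom (Theorem 5.1). For several modes, the condition is only sufficient.
2. For stabilizable linear plants, let $\gamma_\infty$ be the optimal peak-to-peak gain from the input error, and let $\gamma_2$ be the optimal value of the largest $H_2$ norm of an output. Then
$$\gamma_2\le\gamma_\infty\le10\sqrt{m\ln 2p}\;\gamma_2 .$$
The order is sharp for all $m$ and $p$, and the factor can be replaced by $4$ if $m=p=1$ (Theorem 4.1).
3. For stabilizable single-input linear plants, $\lfloor4M(A)\rfloor$ uniform levels suffice. Two levels suffice if $M(A)\le1.001$, whatever the dimension (Theorem 5.2). For a fixed zoom, the factor $4$ cannot be lowered to $1$, even as $M(A)\to\infty$ (Proposition 5.4).

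The method comes from discrepancy theory. Removing the short fibers of a convex set goes back to Banaszczyk [15]. In their proof of the Komlós conjecture, Guo, Fang, and Lu [16] control this operation by lifting the set, rearranging its fibers, and using the convexity of an energy along the sections. Lemma 3.2 follows their scheme. Fisher information is used for related purposes in [17], [18]. As we recall it, [19] combines Dirichlet energies with Ornstein–Uhlenbeck survival probabilities and Gaussian correlation. Our contribution is a matrix-valued energy bound that propagates through the robust one-step backward reachable set according to a Lyapunov inequality, together with the consequences above.

Section II gives the setting. Section III contains the synthesis theorem, and Section IV determines the optimal gain of linear plants up to the stated factor. Section V treats quantized inputs. Examples and concluding remarks are in Sections VI and VII.

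*Notation:* We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean norm and the maximum norm, and $\mathbf B^\infty_\Delta:=\{d\in\mathbb R^m:|d|_\infty\le\Delta\}$. A set $\mathcal K$ is symmetric if $\mathcal K=-\mathcal K$. A polytope is always compact with nonempty interior. A map is conewise linear if it is linear on each of finitely many polyhedral cones covering the space. The standard Gaussian measure in any dimension is $\mathbb G$. On $\mathbb R$, its density is $\varphi$ and its distribution function is $\Phi$.

## II. Quantized Control of PWA Systems

The plant has state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, and regulated output $z_k\in\mathbb R^p$:
$$x_{k+1}=A_ix_k+B_iu_k+f_i,\qquad z_k=C_ix_k+D_iu_k\qquad(x_k\in\mathcal X_i).\tag{1}$$
The finitely many regions $\mathcal X_i$ partition $\mathbb R^n$, and each is a finite union of polyhedra. Let $\mathcal S$ be the set of modes whose regions have the origin in their closure. As in [1], we suppose that $f_i=0$ for $i\in\mathcal S$.

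Fix $\varrho\in(0,\infty]$ and nonempty sets $\mathcal T_i\subset\mathcal S$ such that
$$A_ix+B_iu\in\bigcup_{j\in\mathcal T_i}\mathcal X_j\qquad(i\in\mathcal S,\ x\in\mathcal X_i,\ |x|\le\varrho,\ |u|\le\varrho).\tag{2}$$
The choice $\mathcal T_i=\mathcal S$ is valid for small $\varrho$. Successor sets that do not depend on the feedback law are computed in [1, Section V].

### A. Quantizers

The uniform quantizer $q$ with $N\ge2$ levels rounds each entry of its argument to a nearest point of $\{-(N-1),-(N-3),\dots,N-1\}$. Hence
$$|v|_\infty\le N\quad\Rightarrow\quad|q(v)-v|_\infty\le1.\tag{3}$$
For a zoom parameter $\mu>0$, we set $q_\mu(v):=\mu q(v/\mu)$.

### B. Assumption on stability

For gains $K_i$, write $\bar A_i:=A_i+B_iK_i$ and $\bar C_i:=C_i+D_iK_i$.

**Assumption 2.1.** *There are matrices $K_i$ and $P_i\succ0$ $(i\in\mathcal S)$ such that*
$$\bar A_i^\top\bar P_i\bar A_i+\bar C_i^\top\bar C_i\prec P_i,\qquad\text{where }\ \bar P_i:=\sum_{j\in\mathcal T_i}P_j.\tag{4}$$

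We also define
$$G_i:=B_i^\top\bar P_iB_i+D_i^\top D_i .$$
For one mode, Assumption 2.1 is equivalent to stabilizability. For several modes, it is stronger than asking for a decrease toward each successor separately. Remark 3.4 shows that the weaker condition would not be enough for Theorem 3.3.

## III. Controller Synthesis under Bounded Input Errors

### A. Energy of a convex set

For an open convex set $\mathcal K\subset\mathbb R^\ell$ and a matrix $H\succ0$, define
$$\lambda_H(\mathcal K):=\inf_f\frac{\int\nabla f^\top H\nabla f\,d\mathbb G}{\int f^2\,d\mathbb G}.\tag{5}$$
The infimum is over nonzero Lipschitz functions with compact support in $\mathcal K$, and $\lambda_H(\emptyset):=\infty$. Enlarging $\mathcal K$ does not increase $\lambda_H$. We call $E\succeq0$ an *energy bound* for $\mathcal K$ if
$$\lambda_H(\mathcal K)\le\operatorname{tr}(HE)\qquad\text{for all }H\succ0 .$$

**Lemma 3.1.**

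*(a) For nonempty open convex sets and $\theta\in(0,1)$,*
$$\lambda_H\big((1-\theta)\mathcal K_0+\theta\mathcal K_1\big)\le(1-\theta)\lambda_H(\mathcal K_0)+\theta\lambda_H(\mathcal K_1).$$

*(b) If two symmetric open convex sets have energy bounds $E$ and $E'$, then their intersection has the energy bound $E+E'$.*

*(c) For $b>0$, the slab $\{\xi:|c^\top\xi|<b\}$ has the energy bound $\omega cc^\top$ with $\omega=\pi^2/(4b^2)$. If $|c|\le\sigma$ and $r:=b/\sigma\ge3$, then one may also take $\omega=2\sigma^{-2}e^{-(r-1)^2/2}$.*

*Proof.* Let $X_t$ be the stationary solution of $dX_t=-HX_t\,dt+(2H)^{1/2}dW_t$, where $W_t$ is a standard Brownian motion. It is a centered Gaussian process with continuous paths and marginal law $\mathbb G$. Put
$$\mathsf P_T(\mathcal K):=\Pr(X_t\in\mathcal K\text{ for all }0\le t\le T).$$
Then $\mathsf P_T(\mathcal K)=\langle1,e^{-T\mathcal L}1\rangle$ in $L^2(\mathcal K,\mathbb G)$, where $\mathcal L$ is the operator of the quadratic form in (5) with Dirichlet boundary conditions [22, Section 4.4].

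The Gaussian Sobolev space embeds compactly in $L^2(\mathbb G)$. So $\lambda_H(\mathcal K)$ is the lowest eigenvalue of $\mathcal L$. It has a nonnegative eigenfunction, which is not orthogonal to $1$. Therefore
$$\lambda_H(\mathcal K)=-\lim_{T\to\infty}T^{-1}\ln\mathsf P_T(\mathcal K).\tag{6}$$

Gaussian measures are log-concave [21]. By Royen's theorem [20], a centered Gaussian measure of the intersection of two closed symmetric convex sets is at least the product of their measures. These facts give
$$\mathsf P_T\big((1-\theta)\mathcal K_0+\theta\mathcal K_1\big)\ge\mathsf P_T(\mathcal K_0)^{1-\theta}\mathsf P_T(\mathcal K_1)^\theta,\qquad \mathsf P_T(\mathcal K\cap\mathcal K')\ge\mathsf P_T(\mathcal K)\mathsf P_T(\mathcal K'),$$
the latter for symmetric sets. Indeed, for compact sets we apply them at finitely many times and refine the time grid. Open sets are then exhausted by compact convex subsets, symmetric in the second case. Now (6) yields (a) and (b).

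For (c), the case $c=0$ is trivial. Otherwise put $t_0:=b/|c|$, and let $g$ be Lipschitz and vanish outside $(-t_0,t_0)$. The function $g(c^\top\xi/|c|)$ is a Sobolev limit of test functions for the slab. Its quotient in (5) is
$$\frac{c^\top Hc}{|c|^2}\cdot\frac{\int g'^2\varphi}{\int g^2\varphi}.$$
For $g(t)=\cos(\pi t/2t_0)$ on $(-t_0,t_0)$, the second factor is at most $\pi^2/(4t_0^2)$, because $\int_{-t_0}^{t_0}\cos(\pi t/t_0)\varphi(t)\,dt\ge0$. This gives the first value of $\omega$.

For $g(t)=\min\{1,t_0-|t|\}$ with $t_0\ge3$, the second factor is at most $2e^{-(t_0-1)^2/2}$, because $\mathbb G(\{|t|>a\})\le e^{-a^2/2}$. Since $t_0\ge r$ and $t^2e^{-(t-1)^2/2}$ decreases for $t\ge2$, the second value follows. ∎

### B. Leaving room for the error

The controller must choose a command for which every possible error is acceptable. The next lemma shows that this requirement costs no energy in the remaining variables.

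**Lemma 3.2.** *Let $\mathcal W\subset\mathbb R^\ell\times\mathbb R^m$ be a symmetric open convex set. Suppose that it has an energy bound with diagonal blocks $E_1\in\mathbb R^{\ell\times\ell}$ and $E_2\in\mathbb R^{m\times m}$. Define*
$$\Pi(\mathcal W):=\{\xi:\ \text{there is }v\in\mathbf V\text{ such that }(\xi,v+d)\in\mathcal W\text{ for all }d\in\mathbf B^\infty_\Delta\}.$$
*Then $E_1$ is an energy bound for $\Pi(\mathcal W)$ in each of the following cases:*

*(a) $m=1$, $\mathbf V=\mathbb R$, and $\Delta\sqrt{E_2+1/2}\le0.395$.*

*(b) $\Delta=1/(2\sqrt m)$ and $\operatorname{tr}E_2\le1/64$, with $\mathbf V=[-4/5,4/5]$ if $m=1$ and $\mathbf V=\mathbb R^m$ otherwise.*

*Proof.* Fix $H\succ0$, and let $\mathcal W_\xi:=\{v:(\xi,v)\in\mathcal W\}$.

*Step 1: Sets over which the fibers are large.* Define
$$\mathcal D_t:=\begin{cases}\{\xi:\operatorname{length}(\mathcal W_\xi)>2t\},\quad t\ge0,&\text{in case (a)},\\ \{\xi:\mathbb G(\mathcal W_\xi)>\Phi(t)\},\quad t\in\mathbb R,&\text{in case (b)}.\end{cases}$$
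These sets are open by Fatou's lemma. The fiber over a convex combination of two points contains the same combination of their fibers. Lengths of intervals are additive under Minkowski sums. Ehrhard's inequality [23] states that $\Phi^{-1}\circ\mathbb G$ is concave under Minkowski combinations of convex sets. Thus in both cases
$$(1-\theta)\mathcal D_s+\theta\mathcal D_t\subset\mathcal D_{(1-\theta)s+\theta t}.$$
So each $\mathcal D_t$ is convex. By Lemma 3.1(a), the function $\psi(t):=\lambda_H(\mathcal D_t)\in[0,\infty]$ is convex and nondecreasing.

Let $-a_1$ be the first zero of the derivative of the Airy function, so that $a_1=1.01879\ldots$ [26, Table 10.13]. Set
$$t_*:=\frac{2(a_1/3)^{3/2}}{\sqrt{E_2+1/2}}\ \text{ in case (a)},\qquad t_*:=-\frac14\ \text{ in case (b)}.$$
Steps 2 and 3 will show that every affine minorant $c+\alpha t$ of $\psi$ with $\alpha\ge0$ satisfies
$$c+\alpha t_*\le\operatorname{tr}(HE_1).\tag{7}$$
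The supremum of the left side over these minorants is $\lim_{t\uparrow t_*}\psi(t)$. Hence (7) implies
$$\lambda_H(\mathcal D_t)\le\operatorname{tr}(HE_1)\qquad(t<t_*).\tag{8}$$

*Step 2: Rearrangement.* Take a test function $f$ for $\mathcal W$ with $\int f^2d\mathbb G=1$. We may assume that $f\ge0$.

In case (a), let $F(\xi,\cdot)$ be the symmetric decreasing rearrangement of $f(\xi,\cdot)\sqrt\varphi$. Let $\tau$ be Lebesgue measure on $\mathbb R$, and put $\hat t:=|t|$.

In case (b), let $F(\xi,\cdot)$ be the nonincreasing function on $\mathbb R$ whose distribution under $\mathbb G$ is that of $f(\xi,\cdot)$ under $\mathbb G$. Let $\tau$ be Gaussian measure on $\mathbb R$, and put $\hat t:=t$.

Both rearrangements preserve the $L^2$ norm and are nonexpansive in $L^2$ and in $L^\infty$. They increase neither the Lipschitz constant nor the Dirichlet integral [24], [25]. In particular, $F$ is Lipschitz, and $\iint F^2\,d\tau\,d\mathbb G=1$.

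Apply $L^2$ nonexpansiveness to the fibers over $\xi$ and $\xi+\varepsilon w$. Divide by $\varepsilon^2$, integrate in $\xi$, and let $\varepsilon\to0$. Since $H$ is a sum of matrices $ww^\top$, we obtain
$$\iint\nabla_\xi F^\top H\nabla_\xi F\,d\tau\,d\mathbb G\le\int\nabla_\xi f^\top H\nabla_\xi f\,d\mathbb G .$$

For $t\ne0$, the function $F(\cdot,t)$ has compact support in $\mathcal D_{\hat t}$. To see this, note that $F(\xi,t)>0$ forces the fiber of $\operatorname{supp}f$ over $\xi$ to have length at least $2|t|$ in case (a), and Gaussian measure at least $\Phi(t)$ in case (b). The points $\xi$ with this property form a compact set. Over each of them, the open fiber $\mathcal W_\xi$ has strictly larger measure than the compact fiber of $\operatorname{supp}f$.

We may therefore use $F(\cdot,t)$ in the definition of $\psi(\hat t)$ whenever it is nonzero. Integration in $t$ gives
$$\int\nabla_\xi f^\top H\nabla_\xi f\,d\mathbb G\ \ge\ c+\alpha\iint\hat t\,F^2\,d\tau\,d\mathbb G.\tag{9}$$

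*Step 3: The energy along the fibers.* Let $\eta>0$. The hypothesis gives
$$\lambda_{\operatorname{diag}(H,\eta I)}(\mathcal W)\le\operatorname{tr}(HE_1)+\eta\operatorname{tr}E_2.\tag{10}$$

In case (a), integration by parts shows that, for each $\xi$,
$$\int(\partial_tF)^2dt\le\int\big(\partial_v(f\sqrt\varphi)\big)^2dv=\int\Big((\partial_vf)^2+\big(\tfrac12-\tfrac{v^2}4\big)f^2\Big)\varphi\,dv .$$
The bottom of the spectrum of $-\eta\,d^2/dt^2+\alpha|t|$ on $L^2(\mathbb R)$ is $a_1\eta^{1/3}\alpha^{2/3}$. This follows by scaling from the positive eigenfunction $\operatorname{Ai}(|t|-a_1)$ for $\eta=\alpha=1$.

Add $\eta\int(\partial_vf)^2d\mathbb G$ to (9), take the infimum over $f$, and use (10). The result is
$$c+a_1\eta^{1/3}\alpha^{2/3}-\eta(E_2+\tfrac12)\le\operatorname{tr}(HE_1).$$
The supremum of the left side over $\eta>0$ is $c+\alpha t_*$.

In case (b), every bounded Lipschitz function $g$ satisfies $\int tg^2d\mathbb G=2\int gg'd\mathbb G$, and hence
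$$\int(\eta g'^2+\alpha tg^2)\,d\mathbb G\ge-\frac{\alpha^2}\eta\int g^2\,d\mathbb G .$$
We apply this to $g=F(\xi,\cdot)$ and add $\eta\int|\nabla_vf|^2d\mathbb G$ to (9). With (10), this gives
$$c-\alpha^2/\eta-\eta/64\le\operatorname{tr}(HE_1).$$
The supremum of the left side is $c-\alpha/4$. Thus (7) holds in both cases.

*Step 4: Large fibers contain the error set.* In case (a), we have $\Pi(\mathcal W)=\mathcal D_\Delta$. Also $\Delta<t_*$, because $2(a_1/3)^{3/2}>0.3957$. So (8) proves the claim.

In case (b), take $t=-0.252$. By (8), it suffices to show that $\mathcal D_t\subset\Pi(\mathcal W)$. For $\xi\in\mathcal D_t$,
$$a:=\mathbb G(\mathcal W_\xi)>\frac12-\frac{0.252}{\sqrt{2\pi}}>\frac1{\sqrt{2\pi}}.$$
Condition $\mathbb G$ on $\mathcal W_\xi$, and let $v_0$ be the mean of the conditioned measure. Its marginal along any unit vector $w$ has density at most $1/(a\sqrt{2\pi})$. Consequently,
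$$\sup_{v\in\mathcal W_\xi}w^\top v\ \ge\ w^\top v_0+\frac{a\sqrt{2\pi}}2 .$$
Since $a\sqrt{2\pi}>1$, the open convex set $\mathcal W_\xi$ contains the closed ball of radius $1/2$ about $v_0$. This ball contains $v_0+\mathbf B_\Delta^\infty$.

If $m=1$, the interval $\mathcal W_\xi$ also meets $[-0.252,0.252]$, since its measure exceeds $\Phi(-0.252)$. Its length exceeds $1$, so it contains a closed segment of length $1$ through such a point. The center of that segment lies in $[-4/5,4/5]$. ∎

### C. Construction of the feedback laws

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $\gamma>0$ satisfy one of the following conditions.*

*(a) $m=1$ and $\gamma\ge4\max_{i\in\mathcal S}\sqrt{G_i}$.*

*(b) $\gamma\ge10\sigma\sqrt{m\ln2\nu}$, where $\sigma>0$, $\nu\ge1$, and some matrices $\Sigma_i\succ0$ satisfy*
$$\bar A_i\Sigma_i\bar A_i^\top+B_iB_i^\top\prec\Sigma_j,\qquad(\bar C_i\Sigma_i\bar C_i^\top+D_iD_i^\top)_{hh}\le\sigma^2,\qquad\operatorname{tr}G_i\le\nu\sigma^2\tag{11}$$
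*for all $i\in\mathcal S$, $j\in\mathcal T_i$, and $h=1,\dots,p$.*

*Then there exist $\Omega\in(0,1)$, symmetric polytopes $\mathcal Z_i$, and continuous conewise linear maps $\kappa_i:\mathbb R^n\to\mathbb R^m$ such that*
$$A_ix+B_i(\kappa_i(x)+d)\in\Omega\mathcal Z_j,\qquad|C_ix+D_i(\kappa_i(x)+d)|_\infty\le\gamma\tag{12}$$
*for all $i\in\mathcal S$, $j\in\mathcal T_i$, $x\in\mathcal Z_i$, and $d\in\mathbf B_1^\infty$. In case (b) with $m=1$, one can also have $|\kappa_i(x)-K_ix|\le8/5$ on $\mathcal Z_i$.*

*Proof.* We work with errors of size $\Delta$ and rescale at the end.

*Step 1: Parameters.* In case (a), put $\omega:=\pi^2/(4\gamma^2\Delta^2)$. Then $\Delta^2\omega G_i\le(\pi/8)^2$, and $\pi/8<0.393$. Fix $\Delta>0$ so small that $\Delta\sqrt{\omega G_i+1/2}<0.395$ for all $i$.

In case (b), put
$$\Delta:=\frac1{2\sqrt m},\qquad r:=\frac{\gamma\Delta}\sigma,\qquad\omega:=2\sigma^{-2}e^{-(r-1)^2/2}.$$
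Then $r\ge5\sqrt{\ln2\nu}>3$ and $r-1>\sqrt{14\ln2\nu}\ge\sqrt{2\ln128\nu}$. Hence $\omega\operatorname{tr}G_i<1/64$.

All these inequalities are strict. We can therefore choose $\Omega_0<1$ close to $1$, and then $R$ large, with the following three properties:

- The matrix $E_2=\omega\Omega_0^{-2}G_i$ satisfies the corresponding condition of Lemma 3.2.
- In case (b), $\Omega_0^{-2}(\bar A_i\Sigma_i\bar A_i^\top+B_iB_i^\top)\preceq\Sigma_j$ for $j\in\mathcal T_i$.
- For every $i$,
$$\Omega_0^{-2}\bar A_i^\top\bar P_i\bar A_i+\bar C_i^\top\bar C_i+\frac{\pi^2}{4\omega R^2}I\preceq P_i.\tag{13}$$

*Step 2: Backward recursion.* Take $\mathbf V$ from Lemma 3.2, and let $\mathcal Y_i^0:=\{x:|x|_\infty<R\}$. Let $\mathcal Y_i^{s+1}$ consist of those $x\in\mathcal Y^0_i$ for which some $v\in\mathbf V$ satisfies
$$\bar A_ix+B_i(v+d)\in\Omega_0\mathcal Y_j^s,\qquad|\bar C_ix+D_i(v+d)|_\infty<\gamma\Delta\tag{14}$$
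for all $j\in\mathcal T_i$ and $d\in\mathbf B^\infty_\Delta$. These sets are open, convex, and symmetric, and they decrease with $s$.

Consider matrices $L$ with $n$ rows and any number of columns. In case (a), we call every $L$ admissible for mode $i$. In case (b), we call $L$ admissible for mode $i$ if $LL^\top\preceq\Sigma_i$. We claim that, for all $s$, all $i$, and all admissible $L$,
$$\{\xi:L\xi\in\mathcal Y_i^s\}\ \text{ has the energy bound }\ \omega L^\top P_iL.\tag{15}$$

For $s=0$, Lemma 3.1(b),(c) gives the energy bound $\pi^2L^\top L/(4R^2)$. By (13), this implies (15).

Suppose that (15) holds for $s$, and let $L$ be admissible for $i$. Put
$$L':=\Omega_0^{-1}\begin{bmatrix}\bar A_iL&B_i\end{bmatrix},\qquad J:=\begin{bmatrix}\bar C_iL&D_i\end{bmatrix}.$$
The matrix $L'$ is admissible for every $j\in\mathcal T_i$. In case (b), each row of $J$ has norm at most $\sigma$. Define
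$$\mathcal W:=\{\zeta=(\xi,v):\ L'\zeta\in\mathcal Y_j^s\ (j\in\mathcal T_i),\ \ |J\zeta|_\infty<\gamma\Delta,\ \ |L\xi|_\infty<R\}.$$
By the induction hypothesis and Lemma 3.1(b),(c), this set has the energy bound
$$\omega L'^\top\bar P_iL'+\omega J^\top J+\frac{\pi^2}{4R^2}\operatorname{diag}(L^\top L,0).$$
The first diagonal block is at most $\omega L^\top P_iL$ by (13). The second is at most $\omega\Omega_0^{-2}G_i$. Moreover, $\Pi(\mathcal W)=\{\xi:L\xi\in\mathcal Y_i^{s+1}\}$. Lemma 3.2 now gives (15) for $s+1$.

*Step 3: The sets do not collapse.* Every sufficiently short vector $x$ is admissible as a one-column matrix. If $x\notin\mathcal Y_i^s$, then $\{t:tx\in\mathcal Y_i^s\}\subset(-1,1)$. For $H=1$, the interval $(-1,1)$ has $\lambda_H=2$, with eigenfunction $1-t^2$. So (15) forces $\omega x^\top P_ix\ge2$. It follows that all the sets $\mathcal Y_i^s$ contain one fixed ball about the origin.

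*Step 4: Polytopes and feedback laws.* The norms with open unit balls $\mathcal Y_i^s$ increase with $s$. By Step 3, they are uniformly Lipschitz. Hence they converge uniformly on the unit sphere to a positive limit.

Choose $\theta\in(0,1)$ with $\Omega:=\Omega_0/\theta^2<1$. For some $s$, we have $\theta\mathcal Y_i^s\subset\mathcal Y_i^{s+1}$ for all $i$. Choose symmetric polytopes $\mathcal Z_i'$ with
$$\theta\mathcal Y_i^{s+1}\subset\mathcal Z_i'\subset\mathcal Y_i^{s+1}.$$
Then $\Omega_0\mathcal Y_j^s\subset\Omega\mathcal Z_j'$.

The pairs $(x,v)\in\mathbb R^n\times\mathbf V$ that satisfy (14) form a nonempty symmetric convex set, which therefore contains $(0,0)$. Triangulate the boundary of $\mathcal Z_i'$ and choose a valid $v$ at each vertex. Extend this choice linearly over the cone of each simplex. The resulting map $v_i$ is continuous and conewise linear. By convexity, $v_i(x)$ belongs to $\mathbf V$ and satisfies (14) for every $x\in\mathcal Z_i'$.

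Finally, put $\kappa_i(x):=K_ix+v_i(x)$ and $\mathcal Z_i:=\Delta^{-1}\mathcal Z_i'$. Homogeneity gives (12). It also gives $v_i(\mathcal Z_i)\subset\Delta^{-1}\mathbf V$, which is the last assertion. ∎

**Remark 3.4.** **(a)** By Schur complements, (4) and condition (a) are linear matrix inequalities in $P_i^{-1}$, $K_iP_i^{-1}$, and $\gamma^2$. So the best bound of this type is the value of a semidefinite program. The laws $\kappa_i$ come from finitely many steps of a standard backward recursion [13], [14]. We give no bound on the number of steps or cones.

**(b)** The sum in (4) cannot be replaced by a separate inequality for each successor. Let $O_i$ be the planar rotation by $2\pi i/l$ for $i=1,\dots,l$. Take $\mathcal T_i=\mathcal S=\{1,\dots,l\}$, $z=u$, and
$$A_i=(1-\varepsilon)\operatorname{diag}(1,2)O_i,\qquad B_i=B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K_i=-\tfrac32(1-\varepsilon)B^\top O_i,\qquad P_i=3I.$$
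Then $\bar A_i^\top P_j\bar A_i+K_i^\top K_i\prec P_i$ and $B^\top P_jB+1=4$ for all $i,j$.

Suppose that (12) holds. Let $x$ be a point of largest norm in $\bigcap_j\mathcal Z_j$, and put $a:=(1-\varepsilon)\cos(\pi/l)$. A mode that turns $x$ toward the second axis gives $(2a-1)|x|\le\gamma$. A mode that turns it toward the first axis gives $a^2|x|^2+1\le|x|^2$. Hence $\gamma\ge(2a-1)/\sqrt{1-a^2}$, which is unbounded as $a\to1$.

## IV. Optimal Peak-to-Peak Gain of Linear Plants

For one mode, Theorem 3.3 has a converse. Consider a stabilizable plant with command $v_k$ and input error $d_k$:
$$x_{k+1}=Ax_k+Bu_k,\qquad z_k=Cx_k+Du_k,\qquad u_k=v_k+d_k,\qquad x_0=0.\tag{16}$$
A controller is any rule that determines $v_k$ from $x_0,\dots,x_k$. It *achieves* $\gamma$ if, over all sequences with $|d_k|_\infty\le1$, the signals $x_k$ and $v_k$ are uniformly bounded and $|z_k|_\infty\le\gamma$. Let $\gamma_\infty$ be the infimum of the achievable values.

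For a stabilizing gain $K$, let $T_{K,h}$ be the $h$-th row of the transfer matrix from $d$ to $z$ under $v=Kx$. Define
$$\gamma_2:=\inf_K\max_{1\le h\le p}\|T_{K,h}\|_{H_2}.$$

**Theorem 4.1.** *Every stabilizable plant (16) satisfies*
$$\gamma_2\le\gamma_\infty\le10\sqrt{m\ln2p}\;\gamma_2.$$
*If $m=p=1$, then $\gamma_\infty\le4\gamma_2$. Every value above these upper bounds is achieved by a static, continuous, conewise linear law.*

*Moreover, for all $m$ and $p$ there is a stabilizable plant with $\gamma_2>0$ and*
$$\gamma_\infty\ge\sqrt{m\lfloor\log_22p\rfloor}\;\gamma_2.$$

*Proof.* Let $K$ be stabilizing, with $\|T_{K,h}\|_{H_2}<\sigma$ for all $h$. For $\varepsilon>0$, solve
$$P=\bar A^\top P\bar A+\bar C^\top\bar C+\varepsilon I,\qquad\Sigma=\bar A\Sigma\bar A^\top+BB^\top+\varepsilon I .$$
As $\varepsilon\to0$, the $h$-th diagonal entry of $\bar C\Sigma\bar C^\top+DD^\top$ tends to $\|T_{K,h}\|^2_{H_2}$, and $\operatorname{tr}G$ tends to the sum of these numbers. So (4) and (11) hold with $\nu=p$ for small $\varepsilon$. Theorem 3.3 gives both upper bounds.

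Next suppose that some controller achieves $\gamma$. Let the entries of all $d_k$ be independent uniform signs. Then $d_k$ is independent of $(x_k,v_k)$. The time averages of the second-moment matrices of $(x_k,v_k)$ are bounded, so they have a limit point
$$W=\begin{bmatrix}X&Y^\top\\Y&U\end{bmatrix}\succeq0.$$
It satisfies
$$X=[A\ \ B]\,W\,[A\ \ B]^\top+BB^\top,\qquad\big([C\ \ D]\,W\,[C\ \ D]^\top+DD^\top\big)_{hh}\le\gamma^2.\tag{17}$$

Take any $K$ and $\Sigma$ from the first paragraph, and replace $W$ by
$$(1-\delta)W+\delta\,[I\ \ K^\top]^\top\Sigma\,[I\ \ K^\top].$$
The equality in (17) becomes a strict inequality $\succ$, and $\gamma^2$ becomes $\gamma^2+O(\delta)$. For the new blocks, put $K':=YX^{-1}$. A Schur complement gives $W\succeq[I\ \ K'^\top]^\top X[I\ \ K'^\top]$. Hence
$$X\succ(A+BK')X(A+BK')^\top+BB^\top .$$
So $K'$ is stabilizing, and $\|T_{K',h}\|_{H_2}^2\le\gamma^2+O(\delta)$. Letting $\delta\to0$ yields $\gamma_2\le\gamma$.

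For the last assertion, put $l:=\lfloor\log_22p\rfloor$. Let $y_k$ be the sum of the entries of $u_k$, and let the state store the last $l$ values of $y$. As outputs, take the $2^{l-1}\le p$ sums
$$y_k\pm y_{k-1}\pm\dots\pm y_{k-l+1},$$
and set the remaining outputs to zero. The gain $K=0$ shows that $\gamma_2\le\sqrt{ml}$, and the feedthrough term shows that $\gamma_2>0$.

Against any controller, one of the two errors $d_k=\pm(1,\dots,1)^\top$ makes $|y_k|\ge m$. After $l$ such steps, some output has modulus at least $ml$. Thus $\gamma_\infty\ge ml\ge\sqrt{ml}\,\gamma_2$. ∎

**Remark 4.2.** The proof shows that $\gamma_2^2$ is the infimum of $\gamma^2$ subject to (17) and $W\succeq0$. One semidefinite program therefore determines $\gamma_\infty$ up to a factor that does not depend on $n$.

## V. Input Quantization Case

### A. PWA plants

**Theorem 5.1.** *Consider the plant (1), where $z$ contains $u$ among its entries. Let (2) and the hypotheses of Theorem 3.3 hold, and let $q$ have $N\ge\gamma-1$ levels. Choose $\mu_0>0$ such that $\mu_0N\sqrt m\le\varrho$ and every set $\mu_0\mathcal Z_i$ lies in the ball of radius $\varrho$. Apply*
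$$u_k=q_{\mu_k}(\kappa_i(x_k))\quad(x_k\in\mathcal X_i),\qquad\mu_k=\Omega^k\mu_0.\tag{18}$$
*If $x_0\in\mathcal X_i\cap\mu_0\mathcal Z_i$ for some $i\in\mathcal S$, then the active mode $i_k$ belongs to $\mathcal S$, and*
$$x_k\in\mu_k\mathcal Z_{i_k},\qquad|z_k|_\infty\le\gamma\mu_k\qquad(k\ge0).$$
*In particular, $x_k\to0$ exponentially from a neighborhood of the origin.*

*Proof.* Suppose that $x_k\in\mathcal X_i\cap\mu_k\mathcal Z_i$ with $i\in\mathcal S$, and put $x:=x_k/\mu_k$. By (12), $|\kappa_i(x)+d|_\infty\le\gamma$ for all $d\in\mathbf B_1^\infty$. Hence $|\kappa_i(x)|_\infty\le\gamma-1\le N$.

By (3) and homogeneity, $u_k=\mu_k(\kappa_i(x)+d)$ for some $d\in\mathbf B_1^\infty$. By (2), the next mode $j$ belongs to $\mathcal T_i$. Then (12) gives $x_{k+1}\in\mu_{k+1}\mathcal Z_j$ and the bound on $z_k$. The result follows by induction. ∎

The zoom in (18) is fixed in advance, so no events have to be detected or signaled. If $\kappa_i$ is evaluated at the sensor, then one of $N^m$ symbols is sent per step, and the mode need not be transmitted.

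### B. Number of levels for linear plants

**Theorem 5.2.** *Let $(A,B)$ be stabilizable with $m=1$, and let $q$ have $N=\lfloor4M(A)\rfloor$ levels. Then there exist $\Omega\in(0,1)$, a symmetric polytope $\mathcal Z$, and a continuous conewise linear function $\kappa$ such that*
$$|\kappa(x)|\le N,\qquad Ax+Bq(\kappa(x))\in\Omega\mathcal Z\qquad(x\in\mathcal Z).\tag{19}$$
*If $M(A)\le1.001$, the same holds with $N=2$.*

*Consequently, the law (18) gives $x_k\in\Omega^k\mu_0\mathcal Z$ for all $\mu_0>0$ and $x_0\in\mu_0\mathcal Z$. With a constant zoom $\mu_0$, the set $\mu_0\mathcal Z$ is invariant.*

*Proof.* We use the familiar minimum-energy pole placement; compare [27]. Let $\rho\in(0,1)$. Choose $K$ that keeps the stable eigenvalues of $A$ and moves each eigenvalue with $|\lambda|\ge1$ to $\rho^2/\bar\lambda$. The transfer function from $d$ to $u$ in (16) is
$$S(\zeta)=\frac{\det(\zeta I-A)}{\det(\zeta I-A-BK)}=\prod_{|\lambda|\ge1}\frac{\zeta-\lambda}{\zeta-\rho^2/\bar\lambda}.\tag{20}$$
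It is analytic on $|\zeta|\ge\rho$, including infinity. On $|\zeta|=\rho$, its modulus is $\prod_{|\lambda|\ge1}(|\lambda|/\rho)$. By the maximum principle, $\|S\|_{H_2}\le\rho^{-n}M(A)$.

For the output $z=u$, we thus have $\gamma_2\le M(A)$. Since $N+1>4M(A)$, the first paragraph of the proof of Theorem 4.1 gives (12) with $\gamma=N+1$. Then $|\kappa|\le N$ on $\mathcal Z$, and (3) yields (19).

Now let $M(A)\le1.001$. Since $S(\infty)=1$, for $\rho$ close to $1$ we have
$$\|S-1\|_{H_2}^2=\|S\|^2_{H_2}-1<0.045^2.$$
Take the output $z=Kx$, whose transfer function is $S-1$. With this same gain $K$, Theorem 3.3(b) applies for $\sigma=0.045$, $\nu=1$, and $\gamma=2/5$. On $\mathcal Z$ we obtain
$$|\kappa(x)|\le|Kx|+8/5\le2,$$
and (19) follows with $N=2$. ∎

Any coding scheme needs at least $\log_2M(A)$ bits per step [3]. So all the memory of a coder and a decoder, beyond the zoom schedule, saves at most two bits for a single-input plant.

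For expanding $A$, the case $N=2$ shows that the self-affine set $\{\sum_{k\ge1}\pm A^{-k}B\}$ contains a neighborhood of the origin. The threshold $2^{1/n}$ in [9] can thus be replaced by a constant, which is an improvement for large $n$.

**Corollary 5.3.** *Let $(A,B)$ be stabilizable, with any number of inputs. Let $g$ be the largest geometric multiplicity of an eigenvalue with $|\lambda|\ge1$, and put $g=0$ if there is none. Then some static feedback law with at most $4^gM(A)$ values maps a symmetric polytope $\mathcal Z$ into $\Omega\mathcal Z$, with $\Omega<1$.*

*Proof.* By the Hautus test, $(A,B\Gamma)$ is stabilizable for generic $\Gamma\in\mathbb R^{m\times g}$. Choose a basis adapted to the subspaces reachable from the first $l$ columns of $B\Gamma$, for $l=1,\dots,g$. Both matrices become block upper triangular. The diagonal consists of controllable single-input pairs $(A_{ll},b_l)$, followed by a stable block without input. We omit empty blocks and set their inputs to zero.

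Theorem 5.2 gives each pair a contractive polytope and a law with at most $4M(A_{ll})$ values. The stable block also has a contractive symmetric polytope. Let $\Omega'<1$ be the largest of the contraction factors.

Scale the $l$-th polytope and its input values by $\varepsilon^l$. The later blocks then perturb block $l$ by $O(\varepsilon^{l+1})$. For small $\varepsilon$, the product polytope is contractive with factor $(1+\Omega')/2$. Finally, $\prod_lM(A_{ll})=M(A)$. ∎

### C. A loss that cannot be avoided

With a fixed zoom, uniform levels do not attain the data-rate limit.

**Proposition 5.4.** *For every $N\ge2$, there is a controllable single-input pair $(A,B)$ with $M(A)\le0.9997N$ and the following property. For any $N$ equally spaced input values, the initial states that some input sequence keeps bounded form a set of Lebesgue measure zero.*

*Proof.* Put $h:=\lceil N/2\rceil$ and
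$$\beta(\zeta):=\zeta^4+\zeta^3+\zeta^2-\zeta+1,\qquad\chi_r(\zeta):=\zeta^r-h\beta(\zeta),\qquad r\equiv5\pmod6.$$
By the Appendix, the product of the moduli of the roots of $\chi_r$ outside the closed unit disk exceeds $N$ for large $r$. Also, the largest of these moduli tends to $1$.

Delete such roots one real root or one conjugate pair at a time. For large $r$, the product of the remaining moduli lies at some stage in $(0.99966N,\,0.9997N)$. Let $(A,B)$ be the controllable companion pair with the remaining roots. Then $A$ is expanding, and $\chi_r(A)=0$.

We count the distinct sums $\sum_{k<T}a_kA^kB$ with digits $a_k\in\{0,\dots,N-1\}$. Represent each sum by its lexicographically least digit string, comparing the highest index first. Subtracting the coefficients of $\zeta^k\chi_r(\zeta)$, with $k+r<T$, preserves the sum and lowers the string. So for a least string, this subtraction must leave the digit range.

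For fixed $k$, the subtraction involves six digits. Among all strings, the fraction for which it stays in the range is
$$\frac{N-1}N\Big(\frac{N-h}N\Big)^5\ge\frac1{486}.$$
For $k=0,6,12,\dots$, these groups of six positions are disjoint. The number $n_T$ of distinct sums therefore satisfies
$$n_T\le N^T(1-1/486)^{(T-r)/6}=O\big((0.99966N)^T\big).$$

A bounded trajectory has $x_0=-\sum_{k\ge0}A^{-k-1}Bu_k$. Thus $x_0$ lies in a translated and scaled copy of the compact set $\Lambda:=\{\sum_{k\ge1}a_kA^{-k}B\}$. The set $A^T\Lambda$ is a union of $n_T$ translates of $\Lambda$, so
$$M(A)^T\operatorname{vol}\Lambda\le n_T\operatorname{vol}\Lambda.$$
Since $M(A)>0.99966N$, letting $T\to\infty$ gives $\operatorname{vol}\Lambda=0$. ∎

For $N=2$, the proposition covers every choice of two input values.

## VI. Examples

### A. A PWA plant

Near the origin, the plant in the numerical example of [1] has two distinct dynamics:
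$$A_1=\begin{bmatrix}2&0\\-1&1\end{bmatrix},\quad B_1=\begin{bmatrix}-1\\0.5\end{bmatrix},\qquad A_2=\begin{bmatrix}0.5&-0.1\\1&2\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix}.$$
We merge the regions with equal dynamics, and take $\mathcal T_1=\mathcal T_2=\{1,2\}$ and $z=u$. Let
$$K_1=[\,2\ \ {-1}\,],\quad K_2=[\,{-1}\ \ {-2}\,],\quad P_1=\begin{bmatrix}4.1&-2\\-2&11.8\end{bmatrix},\quad P_2=\begin{bmatrix}2.9&1.65\\1.65&4.2\end{bmatrix}.$$
The right side of (4) exceeds the left side by $\operatorname{diag}(0.1,0.15)$ for $i=1$ and by $\operatorname{diag}(0.15,0.13)$ for $i=2$. Also $G_1=12.35$ and $G_2=17$. Since $4\sqrt{17}<17$, Theorem 5.1 gives local stabilization with $16$ input levels.

### B. Plants for which linear gains are inadequate

This example shows why the laws in Theorem 5.2 are nonlinear. It uses a power-sum argument of the kind found in [28].

Fix an integer $J\ge1$ and put $\rho:=1.001^{-1/J}$. Choose primes $n_1<\dots<n_J$ with $J\rho^{n_1}\le1$. Let $(A,B)$ be the controllable companion pair of $\prod_j(\zeta^{n_j}-1/\rho)$. Then $M(A)=1.001$, so two levels suffice by Theorem 5.2.

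For any stabilizing linear gain $K$, write the transfer function from $d$ to $u$ as $S(\zeta)=1+\sum_{k\ge1}s_k\zeta^{-k}$. By the first equality in (20), it vanishes at every eigenvalue of $A$. Averaging over the roots of $\zeta^{n_j}=1/\rho$ gives $\sum_{l\ge1}s_{ln_j}\rho^l=-1$. We sum over $j$ and obtain
$$J\le\sum_{k\ge1}|s_k|\sum_{j:\,n_j\mid k}\rho^{k/n_j}\le\sum_{k\ge1}|s_k|.$$
For the second inequality, note that an inner sum with two or more terms has all its exponents at least $n_1$.

The right side is the peak-to-peak gain from $d$ to $Kx$. Hence a linear design that excludes saturation for every bounded error needs at least $J$ levels, and $J$ is arbitrary.

## VII. Conclusion

For errors that enter through the input, we have turned quadratic certificates into worst-case guarantees with constants independent of the state dimension. For stabilizable linear plants, this determines the optimal peak-to-peak gain up to a factor of sharp order $\sqrt{m\ln2p}$. For a single input, it brings a uniform quantizer with static feedback within two bits of the data-rate limit. For PWA plants, it gives a sufficient condition in terms of the modes reachable in one step. The best constant in Theorem 5.2 and the complexity of the feedback laws remain open.

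## Appendix

We verify the facts about $\chi_r$ used in Proposition 5.4. For a monic polynomial $\chi$, let $M(\chi)$ be the product of the moduli of its roots outside the closed unit disk. By Jensen's formula, $\ln M(\chi)$ is the mean of $\ln|\chi|$ over the unit circle.

**Proposition A.** *As $r\to\infty$, we have $M(\chi_r)\to hM(\beta)>2h$, and the largest modulus of a root of $\chi_r$ tends to $1$.*

*Proof.* With $w=\zeta-1/\zeta$, we have $\beta(\zeta)/\zeta^2=w^2+w+3$. At a root of $\beta$, it follows that $|w|^2=3$ and $|w^2+4|=\sqrt5$. Hence
$$|\zeta|^2+|\zeta|^{-2}=\frac{|w|^2+|w^2+4|}2=\frac{3+\sqrt5}2>\frac52 .$$
The roots come in pairs $\zeta,-1/\zeta$. So exactly two lie outside the unit disk, each with $|\zeta|^2>2$. Thus $M(\beta)>2$.

On the unit circle,
$$|\beta(e^{i\vartheta})|^2=5+2\cos2\vartheta+2\cos4\vartheta\ge11/4.$$
Therefore the series in
$$\ln|\chi_r|=\ln|h\beta|-\operatorname{Re}\sum_{l\ge1}\frac{\zeta^{rl}}{l\,(h\beta)^l}$$
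converges uniformly in $\zeta$ and $r$. By the Riemann–Lebesgue lemma, the mean of each term tends to zero. This proves the first limit.

Finally, fix $\varepsilon>0$. For large $r$ and $|\zeta|\ge1+\varepsilon$, we have $|\zeta|^r>5h|\zeta|^4\ge h|\beta(\zeta)|$. So $\chi_r$ has no root there. Since $M(\chi_r)>1$, it does have a root outside the unit disk, and the second limit follows. ∎

## References

[1] M. Wakaiki and Y. Yamamoto, "Stabilization of discrete-time piecewise affine systems with quantized signals," arXiv:1508.04405, 2015.

[2] W. S. Wong and R. W. Brockett, "Systems with finite communication bandwidth constraints II: Stabilization with limited information feedback," *IEEE Trans. Automat. Control*, vol. 44, pp. 1049–1053, 1999.

[3] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, vol. 49, pp. 1056–1068, 2004.

[4] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, pp. 108–137, 2007.

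[5] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, pp. 1279–1289, 2000.

[6] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 46, pp. 1384–1400, 2001.

[7] E. I. Silva, M. S. Derpich, and J. Østergaard, "A framework for control system design subject to average data-rate constraints," *IEEE Trans. Automat. Control*, vol. 56, pp. 1886–1899, 2011.

[8] B. Picasso and A. Bicchi, "On the stabilization of linear systems under assigned I/O quantization," *IEEE Trans. Automat. Control*, vol. 52, pp. 1994–2000, 2007.

[9] K. G. Hare and N. Sidorov, "Multidimensional self-affine sets: non-empty interior and the set of uniqueness," arXiv:1506.08714, 2015.

[10] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, pp. 679–710, 2003.

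[11] M. A. Dahleh and J. B. Pearson, "$\ell^1$-optimal feedback controllers for MIMO discrete-time systems," *IEEE Trans. Automat. Control*, vol. 32, pp. 314–322, 1987.

[12] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Automat. Control*, vol. 40, pp. 694–696, 1995.

[13] J. S. Shamma, "Optimization of the $\ell^\infty$-induced norm under full state feedback," *IEEE Trans. Automat. Control*, vol. 41, pp. 533–544, 1996.

[14] F. Blanchini and M. Sznaier, "Persistent disturbance rejection via static-state feedback," *IEEE Trans. Automat. Control*, vol. 40, pp. 1127–1131, 1995.

[15] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Structures Algorithms*, vol. 12, pp. 351–360, 1998.

[16] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[17] G. Smirnov and R. Vershynin, "Discrepancy and Fisher information," preprint, 2026.

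[18] E. Akbas and S. Sra, "Tighter bounds on Komlós discrepancy: existence and algorithmic results," arXiv:2609.27172, 2026.

[19] OpenAI, "The Euclidean Steinitz–Bergström bound," preprint, 2026. Cited from memory for attribution only; no result of it is used.

[20] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, pp. 139–145, 2014.

[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

[22] M. Fukushima, Y. Oshima, and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.

[23] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

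[24] A. Ehrhard, "Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes," *Ann. Sci. École Norm. Sup.*, vol. 17, pp. 317–332, 1984.

[25] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

[26] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[27] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Control*, vol. 52, pp. 1391–1403, 2007.

[28] E. Gluskin, M. Meyer, and A. Pajor, "Zeros of analytic functions and norms of inverse matrices," *Israel J. Math.*, vol. 87, pp. 225–240, 1994.
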